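\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\kl}{kl}

\title{Optimal Anytime-Valid Robustness Margins\\ for Safe Control and Their Lifetime under Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust safety filter needs a margin that the next model error is unlikely to exceed. Trakas, Mirzaeedodangeh, and Lindemann choose this margin online so that, with probability $1-\delta$, the exceedance risk is at most $\alpha_0$ at all times. They assume that the risk is Lipschitz in the operating point and that its growth over time is bounded, say by $L$ per step. Their theorem does not say how small the margins are or could be. We give a rule with the same guarantee and a matching converse. Our rule deploys a margin once an explicit log-likelihood ratio exceeds $\log(t/\delta)$ by a lower-order term. The converse shows that this threshold cannot be lowered, and it holds for individual environments rather than for a worst case. For i.i.d.\ losses with risk $q\in(0,\alpha_0)$ and a purely temporal bound, our rule sustains a margin for $\exp((I+o(1))/L)$ steps, where $I=\int_q^{\alpha_0}\kl(q,a)\,da$. No rule with the guarantee does better, even in the second-order term. The exponent of the earlier rule is at most $I/2$ under every tuning. For a system that keeps moving, the fraction of time in which the margin is used can tend to one under our rule and to zero under the earlier rule.
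\end{abstract}

\section{Introduction}

Safety filters based on control barrier functions (CBFs) \cite{ames,agrawal} absorb model error by tightening the barrier constraint with a margin. A large margin costs performance, so one would like to learn from closed-loop data how far it can be reduced.

Trakas, Mirzaeedodangeh, and Lindemann \cite{tml} do this with e-values. They test whether the risk of exceeding a candidate margin has stayed above a fixed level $\alpha\le\alpha_0$ throughout a window. A candidate that passes is used while the risk cannot have grown by more than $\alpha_0-\alpha$. Their main result \cite[Thm.~3]{tml} keeps the risk of the deployed margin at most $\alpha_0$ at all times, with probability $1-\delta$. We call their method the \emph{window rule}.

A rule that never leaves the worst-case margin has the same guarantee. The problem posed in \cite{tml} asks for the \emph{smallest} admissible margin, and that part remained open. The window rule loses information because it charges every observation for the least relevant observation in its window.

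We compare each observation with a level of its own. If a margin is unsafe now, then its past risks lie above a cone in time and operating point, with apex $\alpha_0$ at the present. We test against this cone directly. The paper makes three contributions.
\begin{enumerate}
\item We extend the deployment guarantee to arbitrary time-varying levels (Theorem~\ref{thm:deploy}), which contains \cite[Thm.~3]{tml} as a special case. For the resulting \emph{cone rule} we prove a pathwise threshold above which a margin is deployed (Theorem~\ref{thm:cone}).
\item We prove a nonasymptotic converse with the same threshold, up to lower-order terms (Theorem~\ref{thm:converse}). It also shows that, with probability at least $1-\delta$, every valid rule eventually abandons any margin of positive risk, even on i.i.d.\ data.
\item We determine the optimal lifetime of a margin to second order (Theorem~\ref{thm:life}). To exponential order it is at least the square of the lifetime under the window rule. The gap can be much larger when the system moves (Proposition~\ref{prop:move}).
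\end{enumerate}

\subsection{Related Work}

For i.i.d.\ data, time-uniform quantile bounds and risk control are developed in \cite{howard,xu,hultberg}, and lower bounds for time-uniform estimation in \cite{duchi}. Under arbitrary dependence one can bound running averages of conditional distributions \cite{mineiro,bands}, but these do not control the next step. Fang \cite{fang} shows that nontrivial next-step control is impossible under unrestricted shifts and turns to averages. Liang, Ren, and Chen \cite{liang} obtain minimax rates, up to logarithms, for the cumulative coverage error on independent drifting data. E-processes are used in \cite{cao} to detect the failure of a barrier certificate. To our knowledge, \cite{tml} is the strongest earlier result on all-time control of the next-step risk in closed loop, and no converse was known under its assumptions.

Several ingredients below come from elsewhere. The use of monotonicity to avoid a union bound over margins is from \cite{tml}. Sums of divergences to a Lipschitz cone, and the cone as the most confusing alternative, appear in the work of Magureanu, Combes, and Proutiere on stationary Lipschitz bandits \cite{mcp}. Mixing over forecasts is standard \cite{cbl}, and our benchmark statistic is of CUSUM type \cite{page}. The form of the second-order term is familiar from channel coding \cite{ppv}. Adversaries that hide from a detector are studied in \cite{santi,ramtin}. The main new step here is the converse, which hides an unlimited sequence of cone-shaped excursions of the risk inside a given closed-loop law.

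\section{Problem Formulation}

\subsection{System and Safety Filter}

We use the model of \cite{tml}. The system is $x_{t+1}=f(x_t,u_t,w_t)$, $t\in\mathbb N_0$, with state in $\mathcal X\subseteq\mathbb R^n$, input in $\mathcal U\subseteq\mathbb R^m$, and disturbance $w_t$. The controller knows a model $\hat f$, a barrier function $h$, and a rate $\gamma\in(0,1]$. For a margin $c\geq0$, let $u_t(c)$ be an input closest to the nominal input among those with
\[
h(\hat f(x_t,u))-c\geq(1-\gamma)h(x_t).
\]
A \emph{rule} picks $c_t$ causally, possibly at random, and applies $u_t=u_t(c_t)$. Let $\Fc_t$ be generated by everything the controller has observed or drawn up to this choice. An \emph{environment} is a sequence of kernels $\mu_t$ giving the law of $w_t$ conditional on $\Fc_t$. The barrier loss, exceedance indicator, and exceedance risk are
\[
Y_t:=[h(\hat f(x_t,u_t))-h(x_{t+1})]_+,\qquad
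Z_t(c):=\one_{\{Y_t>c\}},\qquad
p_t(c):=\Prob(Y_t>c\mid\Fc_t).
\]
The barrier condition $h(x_{t+1})\geq(1-\gamma)h(x_t)$ can fail only if $Y_t>c_t$. Its conditional failure probability is therefore at most $p_t(c_t)$. The next assumption is in force throughout.

\begin{assumption}[Fallback margin]\label{as:safe}
There is a known $c_{\max}>0$ for which the filter is always feasible and $Y_t\leq c_{\max}$ almost surely whenever $c_t=c_{\max}$.
\end{assumption}

Rules choose $c_t\in\Gamma\cup\{c_{\max}\}$, where $\Gamma\subset[0,c_{\max})$ is finite. None of our bounds depends on $|\Gamma|$.

\subsection{Problem Statement}

Write $z_t:=(x_t,u_t)$ and $z_t(c):=(x_t,u_t(c))$ for operating points in $\Zc:=\mathcal X\times\mathcal U$. For known $L_x,L_u\geq0$ and $L>0$, put
\[
\rho(z,z'):=L_x\|x-x'\|+L_u\|u-u'\|,\qquad
d_{t,s}(z):=\rho(z,z_s)+L(t-s).
\]
We say that \emph{transfer holds at $(t,c)$} if
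\begin{equation}\label{eq:transfer}
p_t(c)\leq p_s(c)+d_{t,s}(z_t)\qquad\text{for all }s<t.
\end{equation}

\begin{assumption}[Bounded risk increase]\label{as:drift}
Almost surely, transfer holds at every $(t,c)\in\mathbb N_0\times\Gamma$.
\end{assumption}

This is the pairwise form of \cite[Assumption~2]{tml}, with the linear drift term derived and used there. It restricts only increases of the risk.

Fix $\alpha_0,\delta\in(0,1)$. A rule is \emph{valid} if
\begin{equation}\label{eq:valid}
\Prob\bigl(p_t(c_t)\leq\alpha_0\text{ for all }t\in\mathbb N_0\bigr)\geq1-\delta
\end{equation}
in every environment in which Assumption~\ref{as:drift} holds. It is \emph{locally valid} if, in every environment,
\[
\Prob\bigl(\exists t:\ c_t\in\Gamma,\ p_t(c_t)>\alpha_0,\text{ and transfer holds at }(t,c_t)\bigr)\leq\delta.
\]
Local validity implies validity. It also means that a violation of \eqref{eq:transfer} at one time does not void the guarantee at other times. The window rule has both properties, by the proof in \cite{tml}.

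\begin{problem}
Determine on which histories a valid rule can afford to deploy a margin $c$, and design one rule that does so for all $c\in\Gamma$.
\end{problem}

\section{E-Values with Time-Varying Levels}

\subsection{Simultaneous Certification}

See \cite{ramdas} for background on e-values. We need Ville's inequality \cite{ville}: a nonnegative supermartingale started at one ever reaches $1/\beta$ with probability at most $\beta$.

For a \emph{forecast} $q\geq0$, a \emph{level} $a<1$, and $Z\in\{0,1\}$, define
\[
e(q,a,Z):=\begin{cases}
1,&q\geq a,\\
q/a,&q<a,\ Z=1,\\
(1-q)/(1-a),&q<a,\ Z=0,
\end{cases}
\qquad \ell(q,a,Z):=\log e(q,a,Z).
\]
A \emph{test} consists of an adapted level sequence $(a_s)$ and finitely many adapted forecast sequences $(q^i_s)$, with fixed weights $v_i>0$ summing to one. These are common to all candidates. Its evidence for $c$ is
\[
E_\tau(c):=\sum_i v_i\prod_{s<\tau}e\bigl(q_s^i,a_s,Z_s(c)\bigr).
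\]

\begin{theorem}[Certification with Varying Levels]\label{thm:cert}
For every rule, environment, test, and $\beta\in(0,1)$,
\[
\Prob\bigl(\exists c\in\Gamma,\ \tau\in\mathbb N_0:\ E_\tau(c)\geq1/\beta\text{ and }p_s(c)\geq a_s\text{ for all }s<\tau\bigr)\leq\beta.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:valid}.\end{proof}

\subsection{Deployment Guarantee}

Take countably many tests, indexed by $\theta$, with fixed budgets $\delta_\theta>0$ such that $\sum_\theta\delta_\theta\leq\delta$. Call $c\in\Gamma$ \emph{deployable at time $t$} if there are $\theta$ and $\tau\leq t$ with
\begin{equation}\label{eq:deployable}
E^\theta_\tau(c)\geq1/\delta_\theta
\qquad\text{and}\qquad
a_s^\theta\leq\bigl[\alpha_0-d_{t,s}(z_t(c))\bigr]_+\quad\text{for all }s<\tau.
\end{equation}

\begin{theorem}[Deployment Guarantee]\label{thm:deploy}
Every rule that always selects a deployable candidate or $c_{\max}$ is locally valid, and hence satisfies \eqref{eq:valid} under Assumption~\ref{as:drift}. This remains true if $d_{t,s}$ is replaced, in \eqref{eq:transfer} and \eqref{eq:deployable}, by any other bound available at decision time.
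\end{theorem}
\begin{proof}See Appendix~\ref{app:valid}.\end{proof}

\begin{remark}[The window rule]\label{rem:window}
Let test $r\geq1$ have level $0$ before time $(r-1)K$ and level $\alpha$ from then on. Give it the constant forecasts $q=\alpha-\lambda\alpha(1-\alpha)$ for finitely many gains $\lambda\in(0,(1-\alpha)^{-1})$, with equal weights. Then $e(q,\alpha,Z)=1+\lambda(\alpha-Z)$. Take budgets $\delta_r$ proportional to $1/((r+1)\log^2(r+1))$ and summing to $\delta$, so that $\delta_r\leq1/r$. Selecting the smallest deployable candidate gives exactly the rule of \cite[Thm.~3]{tml}.
\end{remark}

\section{Optimal Robustness Margins}

From now on, let $L\leq(1-\alpha_0)/4$ and let $\Zc$ have finite $\rho$-diameter. Put $H:=\lceil\alpha_0/L\rceil+2$, so that
\begin{equation}\label{eq:H}
\alpha_0+2L\leq LH\leq1.
\end{equation}
Let $N_r$ be the size of a smallest $r$-net of $(\Zc,\rho)$. With $k:=n+m$ we have $N_r=O(r^{-k})$ as $r\to0$. Fix an $L$-net of size $N:=N_L$, and let $\zeta(z)$ be the first net point within distance $L$ of $z$.

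\subsection{The Cone Rule}

If transfer holds at $(t,c)$ and $p_t(c)>\alpha_0$, then $p_s(c)>\alpha_0-d_{t,s}(z_t)$ for all $s<t$. These bounds cannot serve as levels, since $z_t$ is unknown at time $s$. We therefore use one test for each target time $t\geq1$ and each net point $\zeta$. Its levels and budget are
\[
a_s^{t,\zeta}:=\alpha_0-L-d_{t,s}(\zeta)\quad(s<t),\qquad
\frac{\delta_t}{N}\quad\text{with}\quad\delta_t:=\frac{\delta}{3(t+1)\log^2(t+1)},
\]
and $a_s^{t,\zeta}:=0$ for $s\geq t$. The budgets sum to less than $\delta$. Only the window $t-H\leq s<t$ affects the evidence. On it we use two families of forecasts, each with total weight $1/2$ spread uniformly.
\begin{itemize}
\item \emph{Constant forecasts.} For $j\in\{1,\dots,H\}$ and $t-H<\sigma\leq t$, let $q_s=1$ for $s<\sigma$ and $q_s=jL$ for $s\geq\sigma$.
\item \emph{Local forecasts.} Put $\varepsilon:=L^{1/(k+2)}$ and $G:=\lceil2/\varepsilon\rceil$. Split $\Zc$ into $N_\varepsilon$ measurable cells of diameter at most $2\varepsilon$. For each choice of nonincreasing maps $g_1,\dots,g_{N_\varepsilon}$ from the window to $\{0,\dots,G\}$, let $q_s=[\varepsilon g_i(s)-L(t-s)]_+$, where $i$ is the cell of $z_s$.
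\end{itemize}
The \emph{cone rule} takes $c_0:=c_{\max}$ and
\begin{equation}\label{eq:rule}
c_t:=\min\Bigl(\bigl\{c\in\Gamma:\ E_t^{t,\zeta(z_t(c))}(c)\geq N/\delta_t\bigr\}\cup\{c_{\max}\}\Bigr).
\end{equation}
There is no level $\alpha$, test period, or gain to tune. Only one test per candidate is evaluated at each step. The average over local forecasts factors over cells, and each factor can be computed by a recursion over $(s,g_i(s))$.

\subsection{Deployment Threshold and Evidence Growth}

Our benchmark is the evidence of an oracle that knows all past risks, knows the operating point $z$ in advance, and picks the best starting time in hindsight:
\begin{equation}\label{eq:S}
S_t(c,z):=\max_{0\leq\sigma\leq t}\ \sum_{s=\sigma}^{t-1}\ell\bigl(p_s(c),\,\alpha_0-d_{t,s}(z),\,Z_s(c)\bigr).
\end{equation}
Only the last $H$ terms can be nonzero, so the natural scale of $S_t$ is $1/L$. Define
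\begin{align*}
R_0&:=\log(2H^2)+\frac{3}{1-\alpha_0}=O(\log(1/L)),\\
R_1&:=\log2+N_\varepsilon G\log(H+1)+\frac{3\varepsilon H+2}{1-\alpha_0}
=O\bigl(L^{-\frac{k+1}{k+2}}\log(1/L)\bigr)=o(1/L).
\end{align*}

\begin{theorem}[Deployment Threshold]\label{thm:cone}
The cone rule is locally valid. Under Assumption~\ref{as:drift} it satisfies \eqref{eq:valid} and, almost surely, for all $t\geq1$ and $c\in\Gamma$,
\[
S_t(c,z_t(c))\geq\log(N/\delta_t)+R_1\quad\Longrightarrow\quad c_t\leq c.
\]
If $p_s(c)$ is constant over the window, then $R_1$ can be replaced by $R_0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cone}.\end{proof}

Let $\kl(p,a)$ be the Bernoulli Kullback--Leibler divergence. Put $\kl_+(p,a):=\kl(p,a)$ for $p<a$ and $\kl_+(p,a):=0$ otherwise. The oracle evidence concentrates around
\[
J_t(c,z):=\sum_{s<t}\kl_+\bigl(p_s(c),\alpha_0-d_{t,s}(z)\bigr).
\]

\begin{proposition}[Evidence growth]\label{prop:growth}
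Suppose $p_s(c)\geq\eta>0$ for all $s$, and let $B:=1/\min\{\eta,1-\alpha_0\}$. Fix $t$ and $\beta\in(0,1)$, and put $\lambda:=\log(3N/\beta)$. With probability at least $1-\beta$,
\[
\sup_{z\in\Zc}|S_t(c,z)-J_t(c,z)|\leq2B+B\sqrt{2H\lambda}+\lambda.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:growth}.\end{proof}

\subsection{A Matching Converse}

We now show that every deployment costs a rule about $e^{-S_t}$ of its error budget, whatever method the rule uses.

\begin{theorem}[Cost of Deployment]\label{thm:converse}
Fix $c\in\Gamma$, $\eta\in(0,1)$, a rule, and an environment with $p_t(c)\geq\eta$ for all $t$. Consider either of two cases.
\begin{enumerate}
\item[(a)] The rule is locally valid, and $\chi_t:=\one_{\{c_t=c,\ p_t(c)\leq\alpha_0\}}$.
\item[(b)] The rule is valid, and $\chi_t:=\one_{\{c_t\leq c\}}$. The environment satisfies $p_t(c)\leq p_s(c)+d_{t,s}(z_t)-\eta$ for all $s<t$. For each $c'\in\Gamma$ there are constants $0\le\nu_0(c')\leq\nu_1(c')\le1$ with $\Prob(Y_t>c'\mid\Fc_t,Z_t(c))=\nu_{Z_t(c)}(c')$ for all $t$.
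\end{enumerate}
Then
\begin{equation}\label{eq:converse}
\E\Bigl[1-\exp\Bigl(-\kappa\sum_{t\geq0}\chi_t\,e^{-S_t(c,z_t)}\Bigr)\Bigr]\leq\delta,
\qquad \kappa:=\frac{\eta\,e^{-6/(1-\alpha_0)}}{2HN}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:converse}.\end{proof}

Case (a) covers every environment whose risk is bounded away from zero. Case (b) covers every valid rule, and its last condition is automatic if $\Gamma=\{c\}$. We speak of \emph{i.i.d.\ losses} if the conditional law of $Y_t$ given $\Fc_t$ is fixed, as it is for affine $h$ and additive i.i.d.\ model errors. For such losses with risk $q>0$, case (b) applies to any $\Gamma$ with $\eta=\min\{q,L\}$.

\begin{corollary}[Necessary threshold and finite lifetime]\label{cor:count}
Assume the hypotheses of Theorem~\ref{thm:converse}, and let $b>0$ and $\lambda\in\mathbb R$. With probability at least $1-\delta/(1-e^{-b})$,
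\begin{equation}\label{eq:count}
\#\{t:\ \chi_t=1,\ S_t(c,z_t)\leq\lambda\}\leq b\,e^\lambda/\kappa.
\end{equation}
Moreover, $\sum_t\chi_t<\infty$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

Take $b=1$ and $\lambda=\log(L\kappa T)$. With probability at least $1-2\delta$, all but $LT$ of the deployments counted by $\chi_t$ have
\[
S_t\geq\log T-O(\log(1/(\eta L))).
\]
For fixed $\delta$, the cone rule deploys at every $t<T$ with
\[
S_t\geq\log T+2\log\log T+o(1/L),
\]
and the last term is $O(\log(1/L))$ for constant risk. The two thresholds thus agree up to lower-order terms. This is a comparison along a given history, since different rules may steer the system differently.

\section{Examples}

We measure performance by the \emph{availability} $A_T:=T^{-1}\sum_{t<T}\one_{\{c_t\leq c\}}$ of a fixed margin $c\in\Gamma$. In this section $\alpha_0$ and $\delta$ are fixed, $L\to0$, and $T=T(L)$ satisfies $LT\to\infty$. Competing rules may depend on $L$, $T$, and the example. This includes the tuning of the window rule.

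\subsection{The Lifetime of a Margin}

Let $L_x=L_u=0$, and consider i.i.d.\ losses with $p_t(c)=q\in(0,\alpha_0)$. Put
\[
I:=\int_q^{\alpha_0}\kl(q,a)\,da,\qquad
V:=q(1-q)\int_q^{\alpha_0}\log^2\frac{a(1-q)}{q(1-a)}\,da,\qquad
I_0:=\max_{q\leq\alpha\leq\alpha_0}(\alpha_0-\alpha)\kl(q,\alpha),
\]
and let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Optimal Lifetime]\label{thm:life}
Suppose $(\log T-I/L)/\sqrt{V/L}\to y\in[-\infty,\infty]$, and let $\beta>0$.
\begin{enumerate}
\item[(i)] The cone rule satisfies $\Prob(A_T\geq\Phi(-y)-\beta)\to1$.
\item[(ii)] All valid rules satisfy $\limsup\Prob(A_T\geq\Phi(-y)+\beta)\leq\delta$.
\item[(iii)] The window rule satisfies $\E A_T\to0$ whenever $\liminf L\log T>I_0$. Moreover, $I_0\leq I/2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:life}.\end{proof}

The $\delta$ in (ii) cannot be removed, since a valid rule may ignore safety altogether with probability $\delta$. For $T\approx e^{b/L}$ with $I_0<b<I$, availability tends to one under the cone rule and to zero under the window rule. Geometrically, $I$ is the area under the curve $\kl(q,\cdot)$, and $I_0$ is the area of the largest rectangle under it. For $\alpha_0=0.3$ and $q=0.1$, they are about $0.0087$ and $0.0040$.

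The proof of (ii) uses environments that react to the past and whose risk can drop abruptly, as Assumption~\ref{as:drift} allows. Excluding such environments could change the constant $I$, but not the order $1/L$ of the exponent.

\begin{proposition}[Independent losses and two-sided drift]\label{prop:two}
Suppose that \eqref{eq:valid} is required only when the conditional laws of the $Y_t$ are deterministic and consecutive laws are within total variation distance $L$. Let $C:=-8\log\min\{q,(1-\alpha_0)/2\}$. In the example above, all such rules satisfy $\limsup\E A_T\leq\delta$ if $T\geq e^{C/L}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

\subsection{A System in Motion}

The cone rule pools separate visits to the same region, whereas a window is spoiled by a single distant state.

\begin{proposition}[Availability in motion]\label{prop:move}
Fix $L_x>0$, $L_u=0$, a bounded set $\mathcal X$, and $0<\eta\leq q<\alpha_0$. Let Assumption~\ref{as:drift} hold with $\eta\leq p_t(c)\leq q$ for all $t$.
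\begin{enumerate}
\item[(i)] If $L\log T\to0$, the cone rule satisfies $\E A_T\to1$, however the state moves.
\item[(ii)] Suppose that, for a fixed $n_1$, any $n_1$ consecutive operating points include two at $\rho$-distance greater than $2\alpha_0$. Then the window rule satisfies $A_T=O(1/(LT))\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:move}.\end{proof}

\begin{remark}[Scope]
The comparisons in this section are asymptotic, and we report no simulations. At the value $L=5\cdot10^{-4}$ used in \cite{tml}, our lower-order terms are not negligible. One can run both families of tests in Theorem~\ref{thm:deploy}, with budget $\delta/2$ each. On any history, the resulting margin is at most that of either rule at budget $\delta/2$. The obstacle-specific bounds in \cite{tml} are covered by Theorem~\ref{thm:deploy}, but not by our optimality results. Against rules that are valid but not locally valid, we claim optimality only in case (b) of Theorem~\ref{thm:converse}.
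\end{remark}

\appendices

\section{Properties of the Factors}

\begin{lemma}\label{lem:factor}
\begin{enumerate}
\item[(i)] $e(q,a,1)\leq1\leq e(q,a,0)$. If $Z$ is Bernoulli with mean at least $a$, then $\E\,e(q,a,Z)\leq1$.
\item[(ii)] If $q'\geq q\geq0$ and $a'\leq a\leq\bar a<1$, then
\[
\ell(q',a',Z)\geq\ell(q,a,Z)-\frac{(q'-q)+(a-a')}{1-\bar a}.
\]
\item[(iii)] For $p\in(0,1]$, the likelihood ratio of $\mathrm{Bernoulli}(\max\{p,a\})$ to $\mathrm{Bernoulli}(p)$ is $1/e(p,a,Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim of (i) and claim (iii) follow from the definition. For $q<a$, the expectation in (i) decreases with the mean of $Z$ and equals one at mean $a$. In (ii), $e(q,a,1)$ is nondecreasing in $q$ and nonincreasing in $a$. Also, $\ell(q,a,0)$ is the integral of $1/(1-v)$ over the possibly empty interval $(q,a)$. Passing to $(q',a')$ removes a set of length at most $(q'-q)+(a-a')$.
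\end{proof}

We also use the maximal Azuma--Hoeffding inequality (see \cite{cbl}). If $X_1,\dots,X_j$ are adapted and $|X_i|\leq B$, then the partial sums of the conditionally centered $X_i$ reach $b>0$ with probability at most $\exp(-b^2/(2jB^2))$.

\section{Proofs of the Main Results}

\subsection{Proofs of Theorems~\ref{thm:cert} and~\ref{thm:deploy}}\label{app:valid}

Let $c_s^*$ be the largest $c\in\Gamma$ with $p_s(c)\geq a_s$, and put $Z_s^*:=Z_s(c_s^*)$. If there is no such $c$, put $Z_s^*:=1$. This choice is $\Fc_s$-measurable, so $\E[Z_s^*\mid\Fc_s]\geq a_s$. By Lemma~\ref{lem:factor}(i), the evidence $E_\tau^*$ computed from $(Z_s^*)$ is a nonnegative supermartingale started at one.

Suppose $p_s(c)\geq a_s$ for all $s<\tau$. Then $c\leq c_s^*$, and thus $Z_s(c)\geq Z_s^*$, for all $s<\tau$. Hence $E_\tau(c)\leq E_\tau^*$, and Ville's inequality proves Theorem~\ref{thm:cert}.

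For Theorem~\ref{thm:deploy}, suppose that $c_t\in\Gamma$, that $p_t(c_t)>\alpha_0$, and that transfer holds at $(t,c_t)$. Let $\theta$ and $\tau$ be as in \eqref{eq:deployable}. Since $z_t=z_t(c_t)$,
\[
p_s(c_t)\geq[\alpha_0-d_{t,s}(z_t)]_+\geq a_s^\theta\qquad\text{for all }s<\tau.
\]
So the event of Theorem~\ref{thm:cert} occurs for test $\theta$ with $\beta=\delta_\theta$. A union bound over $\theta$ finishes the proof. The form of $d_{t,s}$ was not used.\qed

\subsection{Proof of Theorem~\ref{thm:cone}}\label{app:cone}

Fix $t$ and $c$. Write $z=z_t(c)$, $p_s=p_s(c)$, $a_s=a_s^{t,\zeta(z)}$, and $\bar a_s=\alpha_0-d_{t,s}(z)$. The triangle inequality gives
\[
\bar a_s-2L\leq a_s\leq\bar a_s.
\]
By the upper bound, each candidate admitted in \eqref{eq:rule} is deployable. Theorem~\ref{thm:deploy} gives local validity.

Let $\sigma$ attain the maximum in \eqref{eq:S}. Terms with $s\leq t-H$ vanish by \eqref{eq:H}, so we may take $\sigma>t-H$. Suppose that a forecast of weight $v$ satisfies $q_s\geq1$ on the part of the window before $\sigma$, and $p_s\leq q_s\leq p_s+\Delta$ for $\sigma\leq s<t$. Keeping only this forecast and applying Lemma~\ref{lem:factor}(ii) gives
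\begin{equation}\label{eq:regret}
\log E_t^{t,\zeta(z)}(c)\geq S_t(c,z)-\log\frac1v-\frac{H(\Delta+2L)}{1-\alpha_0}.
\end{equation}
This is pathwise, so the forecast may be chosen in hindsight.

\emph{Constant risk $p$.} If $p\geq\alpha_0$, then $S_t=0$ and there is nothing to prove. Otherwise take the constant forecast with start $\sigma$ and $j=\max\{1,\lceil p/L\rceil\}$. It has $\Delta=L$ and $v=1/(2H^2)$. Since $LH\le1$, the loss in \eqref{eq:regret} is at most $R_0$.

\emph{General risk.} On the window put $y_s:=p_s+L(t-s)\in[0,2]$. If $s<s'$ and $z_s,z_{s'}$ lie in the same cell, Assumption~\ref{as:drift} gives $y_{s'}\leq y_s+2\varepsilon$. Define $g_i(s):=G$ for $s<\sigma$, and otherwise
\[
g_i(s):=\bigl\lceil\varepsilon^{-1}\max\{y_{s'}:\ s\leq s'<t,\ z_{s'}\text{ in cell }i\}\bigr\rceil,
\qquad\max\emptyset:=0.
\]
Each $g_i$ is nonincreasing with values in $\{0,\dots,G\}$. For $s<\sigma$ we get $q_s\geq2-LH\geq1$. For $s\geq\sigma$ and $z_s$ in cell $i$, we have $y_s\leq\varepsilon g_i(s)\leq y_s+3\varepsilon$. So we can take $\Delta=3\varepsilon$.

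A nonincreasing map $g$ is determined by the $G$ counts $\#\{s:g(s)\geq j\}\in\{0,\dots,H\}$, $1\le j\le G$. Hence $1/v\leq2(H+1)^{GN_\varepsilon}$, and the loss in \eqref{eq:regret} is at most $R_1$.\qed

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

We build a random environment that occasionally raises the risk along a cone. At other times it lowers the risk just enough to hide these attempts. It abandons an attempt when the data begin to reveal it.

Let $\Q$ be the closed-loop law of the given rule and environment $(\mu_t)$. Regard $p_t:=p_t(c)$, $Z_t:=Z_t(c)$, $\chi_t$, and $S_t:=S_t(c,z_t)$ as fixed functions of the history, with $p_t$ always computed from $\mu_t$.

\emph{Step 1: Tilting.} For an $\Fc_t$-measurable $\pi\in[0,1]$, put
\[
\psi_t(\pi):=\frac{\pi}{p_t}Z_t+\frac{1-\pi}{1-p_t}(1-Z_t).
\]
When $p_t=1$, only $\pi=1$ will occur, and we set $\psi_t:=1$. \emph{Tilting to $\pi$} means replacing $\mu_t$ by $\psi_t(\pi)\mu_t$. This changes the risk of $c$ to $\pi$ and preserves the law of $w_t$ given $(\Fc_t,Z_t)$. A tilted closed-loop law is absolutely continuous with respect to $\Q$ on every $\Fc_t$. So Assumption~\ref{as:safe} and the hypotheses on the functions $p_t$ still hold almost surely.

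\emph{Step 2: Attacks and their weights.} An \emph{attack} is a pair $\theta=(\tau,\zeta)$ of a target time $\tau\in\mathbb N_0$ and a net point. It is \emph{active} at times $t\geq0$ with $\tau-H<t\leq\tau$. The set $\mathcal A_t$ of active attacks has $HN$ elements. For $t\leq\tau$ define
\[
b_t^\theta:=\alpha_0+2L-d_{\tau,t}(\zeta),\qquad \pi_t^\theta:=\max\{p_t,b_t^\theta\}.
\]
Then $b_t^\theta\leq(1+\alpha_0)/2$, and $b_t^\theta\leq0$ before $\theta$ is active.

Let $\bar\omega:=\eta/(2HN)$. At the first active time of $\theta$ put $\omega_t(\theta):=\bar\omega$. For active $t<\tau$ put
\begin{equation}\label{eq:weights}
\omega_{t+1}(\theta):=\min\{\bar\omega,\ \omega_t(\theta)\psi_t(\pi_t^\theta)\}.
\end{equation}
Add an \emph{idle} mode $0$ with weight $\omega_t(0):=1-\sum_{\theta\in\mathcal A_t}\omega_t(\theta)\geq1-\eta/2\geq1/2$.

Let $\theta_t^*:=(t,\zeta(z_t))$. For $s\leq t$,
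\begin{equation}\label{eq:b}
\alpha_0-d_{t,s}(z_t)+L\leq b_s^{\theta_t^*}\leq\alpha_0-d_{t,s}(z_t)+3L.
\end{equation}
Unrolling \eqref{eq:weights} with Lemma~\ref{lem:factor}(iii) gives
\[
\omega_t(\theta_t^*)=\bar\omega\exp\Bigl(-\max_\sigma\sum_{s=\sigma}^{t-1}\ell(p_s,b_s^{\theta_t^*},Z_s)\Bigr),
\]
where $\sigma$ ranges over the active times of $\theta_t^*$. By \eqref{eq:b} and Lemma~\ref{lem:factor}(ii), each summand exceeds its counterpart in \eqref{eq:S} by at most $6L/(1-\alpha_0)$. Since $LH\le1$,
\begin{equation}\label{eq:hazard}
\varphi_t:=\chi_t\,\omega_t(\theta_t^*)\geq\kappa\chi_te^{-S_t}.
\end{equation}

\emph{Step 3: Compensation.} Let $\mathcal B_t:=\mathcal A_t\setminus\{\theta_t^*\}$ if $\chi_t=1$, and $\mathcal B_t:=\mathcal A_t$ otherwise. Give the idle mode the risk
\[
\pi_t^0:=p_t-\frac{1}{\omega_t(0)}\sum_{\theta\in\mathcal B_t}\omega_t(\theta)(\pi_t^\theta-p_t)\ \in[p_t-\eta,\,p_t]\subseteq[0,1].
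\]
The function $\psi_t$ is affine with $\psi_t(p_t)=1$. So, whatever the value of $Z_t$,
\begin{equation}\label{eq:balance}
\sum_{\theta\in\mathcal B_t\cup\{0\}}\omega_t(\theta)\psi_t(\pi_t^\theta)=1-\varphi_t.
\end{equation}

\emph{Step 4: The random environment.} We define a hidden mode $\Theta_t\in\mathcal A_t\cup\{0,\dagger\}$. At time $t$ the environment tilts to $\pi_t:=\pi_t^{\Theta_t}$, where $\pi_t^\dagger:=p_t$. Draw $\Theta_0$ from $\omega_0$, and update the mode as follows.
\begin{itemize}
\item If $\Theta_t=\dagger$, or if $\chi_t=1$ and $\Theta_t=\theta_t^*$, set $\Theta_{t+1}=\dagger$. We call the second case a \emph{hit}.
\item If $\Theta_t=\theta$ is an attack with target after $t$, keep it with probability
\[
\frac{(1-\varphi_t)\,\omega_{t+1}(\theta)}{\omega_t(\theta)\psi_t(\pi_t^\theta)},
\]
which is at most one by \eqref{eq:weights}.
\item In all other cases, including an attack that is not kept, draw $\Theta_{t+1}$ from the idle mode and the attacks that first become active at $t+1$, with probabilities proportional to $\omega_{t+1}$.
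\end{itemize}
Generate these draws from a sequence $\xi$ of independent uniform variables. For each fixed $\xi$, the mode is a function of the observed history. We therefore obtain an ordinary environment, with closed-loop law $\Prob^\xi$, in which the risk of $c$ is $\pi_t$. Let $\bar\Prob$ be the joint law of $\xi$ and the history.

Put $W_t:=\prod_{s<t}(1-\varphi_s)$. We claim that
\begin{equation}\label{eq:density}
\bar\Prob(A\cap\{\Theta_t=\theta\})=\E_\Q[\one_AW_t\,\omega_t(\theta)]
\qquad\text{for }A\in\Fc_t,\ \theta\in\mathcal A_t\cup\{0\}.
\end{equation}
This holds at $t=0$. Assume it at $t$. The controller generates its decisions from the observed past in the same way in all environments. Hence, on $\Fc_{t+1}$, the event $\{\Theta_t=\theta\}$ has density $W_t\omega_t(\theta)\psi_t(\pi_t^\theta)$ with respect to $\Q$.

For an attack $\theta\in\mathcal A_t\cap\mathcal A_{t+1}$, multiplying by the probability of keeping it gives $W_{t+1}\omega_{t+1}(\theta)$. By \eqref{eq:balance}, the event $\{\Theta_{t+1}\neq\dagger\}$ has density $W_{t+1}$. The third case thus has density
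\[
W_{t+1}\Bigl(1-\sum_{\theta\in\mathcal A_t\cap\mathcal A_{t+1}}\omega_{t+1}(\theta)\Bigr).
\]
The bracket is the total $\omega_{t+1}$-weight of the modes that can be drawn in that case. This proves \eqref{eq:density} at $t+1$. Summing over modes gives
\begin{equation}\label{eq:hit}
\bar\Prob(\text{a hit occurs before }t)=1-\E_\Q W_t.
\end{equation}

\emph{Step 5: A hit is a failure of the rule.} An attack can be entered only at its first active time. So $\Theta_t=\theta\in\mathcal A_t$ implies $b_s^\theta\leq\pi_s$ for all $s<t$: either $\Theta_s=\theta$, or $b_s^\theta\leq0$. By the triangle inequality,
\begin{equation}\label{eq:ramp}
b_t^\theta\leq b_s^\theta+d_{t,s}(z_t)\leq\pi_s+d_{t,s}(z_t)\qquad\text{for all }s<t.
\end{equation}
At a hit, \eqref{eq:b} gives $\pi_t\geq b_t^{\theta_t^*}>\alpha_0$.

In case (a), a hit has $c_t=c$ and $p_t\leq\alpha_0$, so $\pi_t=b_t^{\theta_t^*}$. By \eqref{eq:ramp}, transfer holds at $(t,c_t)$ under $\Prob^\xi$. Local validity gives $\Prob^\xi(\text{some hit})\leq\delta$.

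In case (b), we check Assumption~\ref{as:drift} under $\Prob^\xi$. If $\pi_t>p_t$, then $\pi_t=b_t^{\Theta_t}$, and \eqref{eq:ramp} is transfer at $(t,c)$. Otherwise, for $s<t$,
\[
\pi_t\leq p_t\leq p_s-\eta+d_{t,s}(z_t)\leq\pi_s+d_{t,s}(z_t),
\]
because $\pi_s\geq p_s-\eta$ in every mode. Any $c'\in\Gamma$ has risk $\nu_0(c')+(\nu_1(c')-\nu_0(c'))\pi_t$. The slope lies in $[0,1]$, so transfer holds at $(t,c')$ too. At a hit we have $c_t\leq c$, so the risk of $c_t$ is at least $\pi_t>\alpha_0$. Validity gives $\Prob^\xi(\text{some hit})\leq\delta$.

In both cases, averaging over $\xi$ and using \eqref{eq:hit} gives $1-\E_\Q W_t\leq\delta$. Now use $W_t\leq\exp(-\sum_{s<t}\varphi_s)$ and \eqref{eq:hazard}, and let $t\to\infty$.\qed

\subsection{Proof of Corollary~\ref{cor:count}}\label{app:count}

Let $X:=\kappa\sum_t\chi_te^{-S_t(c,z_t)}$. By \eqref{eq:converse}, $\Prob(X>b)\leq\delta/(1-e^{-b})$ and $\Prob(X=\infty)\leq\delta$. Each time counted in \eqref{eq:count} adds at least $\kappa e^{-\lambda}$ to $X$, which proves the first claim. The second follows since $S_t\leq H\log(1/(1-\alpha_0))$ for all $t$.\qed

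\section{Evidence Growth and Availability}

\subsection{Proof of Proposition~\ref{prop:growth}}\label{app:growth}

For $p\geq\eta$, the map $a\mapsto\ell(p,a,Z)$ is $B$-Lipschitz on $(-\infty,\alpha_0]$ and vanishes for $a\leq0$. Fix a net point $\zeta$ and put $X_s:=\ell(p_s(c),\alpha_0-d_{t,s}(\zeta),Z_s(c))$. Then $|X_s|\leq B$, only the last $H$ terms can be nonzero, and the conditional means sum to $J_t(c,\zeta)$. By Azuma--Hoeffding,
\[
\Prob\Bigl(\Bigl|\sum_{s<t}X_s-J_t(c,\zeta)\Bigr|>B\sqrt{2H\lambda}\Bigr)\leq2e^{-\lambda}.
\]
By Lemma~\ref{lem:factor}(iii), $\exp(-\sum_{s<\sigma}X_s)$ is a martingale in $\sigma$ with mean one. Ville's inequality gives, for every $\lambda>0$,
\begin{equation}\label{eq:cusum}
0\leq S_t(c,\zeta)-\sum_{s<t}X_s=\max_{\sigma\leq t}\Bigl(-\sum_{s<\sigma}X_s\Bigr)\leq\lambda
\end{equation}
with probability at least $1-e^{-\lambda}$. Take a union bound over the net. Replacing $z$ by $\zeta(z)$ changes each of $S_t$ and $J_t$ by at most $BLH\leq B$.\qed

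\subsection{Proof of Theorem~\ref{thm:life}}\label{app:life}

Here $N=1$ and $S_t:=S_t(c,z)$ does not depend on $z$. Under every rule, the $Z_s(c)$ are i.i.d.\ $\mathrm{Bernoulli}(q)$. For $t\geq H$, the variables $X_s$ above are independent and uniformly bounded. Comparing Riemann sums of bounded monotone functions with their integrals shows that $\sum_{s<t}X_s$ has mean $I/L+O(1)$ and variance $V/L+O(1)$. By the Lindeberg central limit theorem and \eqref{eq:cusum}, $(S_t-I/L)/\sqrt{V/L}$ converges in law to a standard normal variable.

The $S_t$, $t\geq H$, have a common law, and two of them are independent if their indices differ by at least $H$. So $F(\lambda):=T^{-1}\sum_{t<T}\one_{\{S_t\geq\lambda\}}$ has mean $\Prob(S_H\geq\lambda)+O(H/T)$ and variance $O(H/T)$. Since $H/T\to0$,
\begin{equation}\label{eq:lln}
F(\lambda)\to\Phi(-y)\text{ in probability}\qquad\text{whenever }\lambda=\log T+O(\log(1/L)).
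\end{equation}

\emph{(i)} We may assume $y<\infty$, so that $\log T=O(1/L)$. For $1\leq t<T$, the threshold of Theorem~\ref{thm:cone} is at most $\log(1/\delta_T)+R_0=\log T+O(\log(1/L))$. Apply \eqref{eq:lln}.

\emph{(ii)} For small $L$, case (b) of Theorem~\ref{thm:converse} applies with $\eta=L$, and $\kappa$ is of order $L^2$. Use Corollary~\ref{cor:count} with $b=1/L$ and $\lambda=\log(TL^4)$. With probability at least $1-\delta-o(1)$, it gives $A_T\leq F(\lambda)+O(L)$. Apply \eqref{eq:lln}.

\emph{(iii)} Call a test of the window rule \emph{successful} if its evidence for $c$ reaches its threshold within $(\alpha_0-\alpha)/L$ observations. Evidence is nondecreasing in the margin, so each time with $c_t\leq c$ needs a successful test. One test supports at most $1/L$ such times, and at most $T$ tests start before $T$.

Choose $b>0$ with $L\log T\geq I_0+3b$ for small $L$. Consider a test $r\geq r_0:=\exp((I_0+2b)/L)$. Its threshold is at least $r_0$ by Remark~\ref{rem:window}. If $\alpha\leq q$, its evidence is a supermartingale, so it succeeds with probability at most $1/r_0$.

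If $\alpha>q$, write the evidence as $M\exp(\sum_s\ell(q,\alpha,Z_s(c)))$, with the sum over the observations of the test. The process $M$ is a mixture of likelihood ratios to $\mathrm{Bernoulli}(q)$. It reaches $e^{b/L}$ with probability at most $e^{-b/L}$. The sum has at most $1/L$ terms, each bounded by $B=1/\min\{q,1-\alpha_0\}$, and its partial sums have mean at most $I_0/L$. It reaches $(I_0+b)/L$ with probability at most $\exp(-b^2/(2B^2L))$. Hence, uniformly in the tuning,
\[
\E A_T\leq L^{-1}\bigl(r_0/T+e^{-\Omega(1/L)}\bigr)\to0.
\]

It remains to compare $I$ and $I_0$. The function $\kl(q,\cdot)$ is convex and nonnegative, and vanishes at $q$. Let $v$ and $v'>0$ be its value and slope at $\alpha\in(q,\alpha_0)$. Its tangent at $\alpha$ vanishes at $\alpha-v/v'\geq q$. Integrating the positive part of the tangent gives
\[
I\geq\frac{v'}{2}\Bigl(\alpha_0-\alpha+\frac{v}{v'}\Bigr)^2\geq2(\alpha_0-\alpha)v.
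\]
Maximizing over $\alpha$ gives $I\geq2I_0$.\qed

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

We use the second-moment method for sparse mixtures \cite{ingster}. A \emph{tent at $\tau$} tilts the risk at each time $s$ to $\max\{q,\alpha_0+L-L|\tau-s|\}$. This differs from $q$ only if $|\tau-s|<H$. Fix a residue class modulo $2H$. At each $\tau<T$ in this class, place a tent independently with probability $\omega:=T^{-2/3}$. Every outcome is an environment of the permitted kind.

Under the original law, the likelihood ratios $\Lambda_\tau$ of the tents are independent with mean one. They lie in $[1/\bar\Lambda,\bar\Lambda]$ for $\bar\Lambda:=e^{C/(4L)}$, since each has at most $2H\leq2/L$ factors in $[e^{-C/8},e^{C/8}]$. The mixture has density $M=\prod_\tau(1-\omega+\omega\Lambda_\tau)$. As $T\geq\bar\Lambda^4$,
\[
\operatorname{Var}M\leq\exp(T\omega^2\bar\Lambda)-1\leq\exp(\bar\Lambda^{-1/3})-1\to0.
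\]
Given the whole history, the tents are present independently, with probabilities $\omega\Lambda_\tau/(1-\omega+\omega\Lambda_\tau)\geq\omega/\bar\Lambda$.

Let $D$ count the $\tau<T$ in the class with $c_\tau\leq c$. A tent at any of these times is a failure, so
\[
\delta\geq\E\bigl[M(1-e^{-\omega D/\bar\Lambda})\bigr]\geq\E\bigl[1-e^{-\omega D/\bar\Lambda}\bigr]-\sqrt{\operatorname{Var}M}.
\]
We have $D\leq\bar D:=\lceil T/(2H)\rceil$ and $\omega\bar D/\bar\Lambda\geq\bar\Lambda^{1/3}/(2H)\to\infty$. By concavity, $1-e^{-\omega D/\bar\Lambda}\geq(1-o(1))D/\bar D$. Thus $\E D\leq(\delta+o(1))\bar D$, uniformly in the class. Sum over the $2H$ classes.\qed

\subsection{Proof of Proposition~\ref{prop:move}}\label{app:move}

\emph{(i)} Put $g:=(\alpha_0-q)/3$ and fix $b>0$. Split $\Zc$ into $N_{g/2}$ cells of diameter at most $g$, and split time into blocks of $\lfloor g/L\rfloor$ steps. Call $t$ \emph{familiar} if at least $b/L$ earlier times of its block visited the cell of $z_t$. Each block has at most $N_{g/2}\lceil b/L\rceil$ unfamiliar times. Their share of $\{0,\dots,T-1\}$ is therefore at most $N_{g/2}b/g+o(1)$.

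Since $L_u=0$, we have $d_{t,s}(z_t(c))=d_{t,s}(z_t)$. At a familiar time, at least $b/L$ of these values are at most $2g$. Hence
\[
J_t(c,z_t(c))\geq(b/L)\kl(q,q+g).
\]
Proposition~\ref{prop:growth} with $\beta=L$ gives $S_t\geq J_t-o(1/L)$ except with probability $L$, for each $t$. The threshold of Theorem~\ref{thm:cone} is $o(1/L)$, uniformly in $t<T$. So $\liminf\E A_T\geq1-N_{g/2}b/g$. Let $b\to0$.

\emph{(ii)} All operating points in the window of a usable certificate lie within distance $\alpha_0$ of the current one. The window therefore has fewer than $n_1$ observations, and its evidence is at most $(1-\alpha_0)^{-n_1}$. Test $r$ has threshold at least $r$, so only tests with $r\leq(1-\alpha_0)^{-n_1}$ can be used. Each supports at most $1/L$ deployments.\qed

\end{document}
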